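# Three regret rates for projection-free online learning on known bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Frank–Wolfe methods with $m$ linear minimization calls per round have regret $\Omega(T^{3/4}m^{-1/4})$ on decision sets built for that purpose. We ask what happens on the standard decision sets, when these are known to the learner. For deterministic learners that play convex combinations of the oracle's answers, we find three rates. On the nuclear-norm ball and the spectrahedron, the dimension-free minimax regret is $\Theta(\sqrt{T(1+(\log T)/m)})$. Cutting the spectrahedron with one hyperplane raises it to $T^{2/3}$, up to logarithms, for $m=1$. On Fantopes and on flow, matching and uniform matroid polytopes, it reaches $\Theta(T^{3/4}m^{-1/4})$.

## 1 Introduction

In online convex optimization, a learner picks points $x_0,\dots,x_{T-1}$ in a compact convex set $K$, called the body, and competes with the best fixed point. Projected gradient descent has regret $O(\sqrt T)$. Online Frank–Wolfe (OFW) of Hazan and Kale (2012) uses one call to a linear minimization oracle (LMO) instead of each projection, and has regret $O(T^{3/4})$.

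Weibel, Gaillard, Koolen and Taylor (2026) show that this slowdown cannot be avoided. With $m\le T$ calls per round, the optimal rate is $T^{3/4}m^{-1/4}$. Their lower bound for *span methods*, a class that contains the usual variants of OFW, holds even if the learner knows the body. Hardness for this class is therefore a property of each individual body. They motivate the problem with nuclear-norm balls and with flow, matching and matroid polytopes, but prove it hard on a specially designed simplex.

This paper asks which of the standard bodies are hard, and what the rate is on the others.

### 1.1 Related work

Sinha (2026) and Aggarwal (2026) also prove $T^{3/4}$ lower bounds, on a simplex and on the product of a cube with a simplex, respectively. Our lower bounds follow Weibel et al. in letting the comparator walk ahead of the learner's atoms. Theorem 2.3 adapts Aggarwal's idea of making old atoms obsolete while penalizing small supports. Its flow and matching cases are close to his construction. The uniform matroid and the Fantope are not products, and we treat them by a rank argument.

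On the spectrahedron, the randomized sketches of Allen-Zhu and Li (2017) and Carmon et al. (2019) have regret $\sqrt T$ up to logarithms of the dimension. They require linear losses chosen without knowledge of the current play. The low-rank updates of Garber and Kaplan (2020) require strict complementarity and a warm start. For general convex Lipschitz losses and $O(1)$ calls per round, the best published dimension-free bound we know on these bodies is that of OFW.

We borrow the deflation of top singular pairs from Allen-Zhu et al. (2017), and the use of blocks of rounds from Garber and Kretzu (2022). Counting the sign patterns of low-rank matrices goes back to Alon, Frankl and Rödl (1985).

### 1.2 Setting

We write $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. The letters $c,C$ denote positive absolute constants.

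The oracle $\mathrm{LMO}(d)$ returns an extreme point of $K$ minimizing $\langle d,\cdot\rangle$, with an arbitrary fixed tie rule. In round $t=0,\dots,T-1$, the learner makes at most $m$ successive calls (none if $t=0$), plays $x_t$, and observes a loss vector $g_t$ with $\|g_t\|\le1$. In terms of the gains $h_t=-g_t$ and their sums $G_t=\sum_{s<t}h_s$,
$$\mathrm{Reg}_T=\max_{u\in K}\langle G_T,u\rangle-\sum_{t<T}\langle h_t,x_t\rangle .$$
Learners are deterministic and know $K$ and $T\ge2$. Our upper bounds extend to convex $1$-Lipschitz losses by taking subgradients.

**Definition 1.1.** The *atoms* are the starting point $x_0$ and the answers received so far. A *hull method* plays in their convex hull $\mathcal H_t$. A *span method* is a hull method whose queries are linear combinations of atoms and past loss vectors.

We consider the following sets of $n\times n$ matrices:

- the nuclear-norm ball $\mathcal N=\{X:\|X\|_*\le1\}$, with $x_0=0$;
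- the spectrahedron $\mathcal S=\{X\succeq0:\operatorname{tr}X=1\}$, with $x_0=I/n$;
- the balanced spectrahedron $\mathcal S'=\{X\in\mathcal S:\operatorname{tr}X_{11}=\operatorname{tr}X_{22}\}$, with $x_0=I/n$, where $X_{11},X_{22}$ are the diagonal blocks of size $n/2$;
- the Fantope $\{0\preceq X\preceq I:\operatorname{tr}X=r\}$.

The last three live in the space of symmetric matrices. The extreme points of $\mathcal N$, $\mathcal S$ and $\mathcal S'$ have rank one. For $\mathcal S'$, this is because a matrix of larger rank has at least three independent symmetric perturbations on its range, and there are only two linear constraints.

### 1.3 Contributions

The table gives the minimax regret of hull methods in high dimension, divided by the diameter.

| Body | Rate | Lower bound | Upper bound |
|---|---|---|---|
| $\mathcal N$ and $\mathcal S$ | $\Theta\big(\sqrt{T(1+(\log T)/m)}\big)$ | Theorem 2.1 | Theorem 3.1 |
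| $\mathcal S'$, with $m=1$ | $T^{2/3}$, up to powers of $\log(nT)$ | Theorem 2.2 | Theorem 4.1 |
| Worst Fantope, flow, matching or uniform matroid polytope, with $m\le T$ | $\Theta(T^{3/4}m^{-1/4})$ | Theorem 2.3 | Weibel et al. |

**Lower bounds (Section 2).** All three bounds allow arbitrary queries and unlimited computation.

**The nuclear-norm ball (Section 3).** The first rate is attained by a span method whose only matrix operations, besides the LMO, are linear combinations and inner products. Thus $\Theta(\log T)$ calls per round are necessary and sufficient for regret $O(\sqrt T)$ on $\mathcal N$, compared with $\Theta(T)$ calls on general bodies.

**The balanced spectrahedron (Section 4).** A recursive hull method shows that the intermediate exponent $2/3$ is exact.

## 2 Lower bounds for hull methods

Each theorem asserts that, for every hull method, some loss sequence forces the stated regret.

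**Theorem 2.1.** *If $n\ge\max\{T,4\}$, then on $\mathcal N$ and on $\mathcal S$,*
$$\mathrm{Reg}_T\ge c\sqrt{T(1+(\log T)/m)}.$$

**Theorem 2.2.** *If $n\ge\max\{T,4\}$ is even and $m=1$, then on $\mathcal S'$,*
$$\mathrm{Reg}_T\ge c\,T^{2/3}/\sqrt{\log T}.$$

**Theorem 2.3.** *Let $m\le T$. There are $r,n$ and a product $\Pi\subset\mathbb R^n$ of $r$ standard simplices, viewed as a set of diagonal matrices, with the following property. On every body $K\supseteq\Pi$ whose extreme points are orthogonal projections of rank at most $r$,*
$$\mathrm{Reg}_T\ge\tfrac1{128}\operatorname{diam}(K)\,T^{3/4}m^{-1/4}.$$

Theorem 2.3 applies to the Fantope and to its diagonal part, the uniform matroid polytope. It applies to the matching polytope of $r$ disjoint stars. It also applies to $\Pi$ itself, which is the flow polytope of $r$ bundles of parallel edges in series.

### 2.1 From walks to regret

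The adversary maintains a matrix $M$, which it may move between rounds. In round $t$, it takes for $h_t$ the unit vector pointing from the nearest point of $\mathcal H_t$ to the current position $M_t$, or $0$ if $M_t\in\mathcal H_t$.

**Lemma 2.4.** *If the final position of $M$ lies in $K$, then*
$$\mathrm{Reg}_T\ge\sum_{t<T}\operatorname{dist}(M_t,\mathcal H_t)+\sum_{\text{moves}}\langle G,\Delta M\rangle,$$
*where $G$ is the cumulative gain at the time of the move $\Delta M$.*

*Proof.* Use the final position $M_T$ as comparator. The choice of $h_t$ gives $\langle h_t,M_t-x_t\rangle\ge\operatorname{dist}(M_t,\mathcal H_t)$. Regrouping $\sum_t\langle h_t,M_T-M_t\rangle$ by moves gives the second sum. ∎

Moves with conditional mean zero cost nothing in expectation. Since the learner is deterministic, a bound in expectation yields a fixed loss sequence.

### 2.2 Design of the three walks

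For Theorem 2.1, $M$ starts as a normalized projection of rank $2k$ and receives small random perturbations, each of which takes $\Omega(k)$ new atoms to follow. It then moves to a normalized projection of rank $k$ and starts again. The $\Theta(\log T)$ halvings produce the logarithm.

For Theorems 2.2 and 2.3, $M$ has two blocks. Moves in the first block make the old atoms unusable. The second block never moves, but it has high rank, so a few new atoms cannot reproduce it. On $\mathcal S$, the learner could serve the two blocks with separate atoms. The constraint defining $\mathcal S'$ forces every atom to take part in both.

The complete proofs are in Appendix A.

## 3 A span method for the nuclear-norm ball

**Theorem 3.1.** *On $\mathcal N$ and on $\mathcal S$, for all $n$, $m$ and $T$, there is a span method making at most $m$ calls in every round with*
$$\mathrm{Reg}_T\le C\sqrt{T(1+(\log T)/m)}.$$

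Computing $k$ singular pairs takes $k$ calls, and a delay of $k$ rounds multiplies regret by $\sqrt k$. However, a play spread evenly over $k$ pairs has norm $1/\sqrt k$. These two effects cancel, which suggests treating each dyadic rank on its own time scale. We describe the method for $\mathcal N$. The proofs are in Appendix B.

### 3.1 One level

**Definition 3.2.** A *$(k,R)$-learner* plays convex combinations $S_t$ of atoms with $\|S_t\|_{\rm op}\le2/k$, and its *value* satisfies
$$\mu(t):=R+\sum_{s<t}\langle h_s,S_s\rangle\ \ge\ \sigma_k(G_t)\qquad\text{for all }t\le T.$$

Playing $0$ gives a $(k,T/\sqrt k)$-learner. A $(1,R)$-learner has regret at most $R$. We pass from the former to the latter by stacking levels.

A *level* has an integer rank $k$ and a width $w>0$. For $\mu\ge0$, and for $Z$ with $\|Z\|_{\rm op}\le1$ and $\alpha(Z):=\|Z\|_*/k\le1$, put
$$F(Z;G,\mu)=(1-\alpha(Z))\,\mu+\frac1k\langle G,Z\rangle-\frac{w}{2k}\|Z\|^2+3w. \tag{1}$$
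Let $F^*(G,\mu)$ be its maximum over $Z$. If $G=\sum_i\sigma_iu_iv_i^\top$, the maximizer is
$$Z(G,\mu)=\sum_iz_iu_iv_i^\top,\qquad z_i=\min\{1,(\sigma_i-\lambda)_+/w\}, \tag{2}$$
where $\lambda$ is the least number $\ge\mu$ for which $\sum_iz_i\le k$.

Let $\rho(G,\mu)$ be the number of singular values above $\mu$. To compute (2), call $a=\mathrm{LMO}(-G)$, replace $G$ by $G-\langle G,a\rangle a$, and repeat until an answer has $\langle G,a\rangle\le\mu$. This takes $\rho(G,\mu)+1$ span queries.

A level sits on top of a learner with plays $S_t$ and value $\mu(t)$. It holds a matrix $Z$, initially $0$, and plays the convex combination
$$Z/k+(1-\alpha(Z))S_t. \tag{3}$$
It refreshes $Z$ by *jobs*, the first of which starts at time $0$. A job started at time $s$ with period $\ell$ computes $Z(G_s,\mu(s))$ during rounds $s+1,\dots,s+\ell$. The result is installed just before the play of round $s+\ell$, and the next job then starts.

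The *load* of a job is its number of calls divided by its period. If the total load never exceeds $m$, all jobs can be completed with $m$ calls per round (Lemma B.4).

**Lemma 3.3.** *Let $k'\ge2k$. One level of period $\ell$ turns a $(k',R)$-learner into a $(k,R+17\sqrt{T\ell/k})$-learner and adds load at most $k'/\ell$.*

For example, take $J=\lceil\log_2T\rceil$ levels with ranks $2^j$ and periods $2^{j+1}J$, for $j<J$. The total load is at most one, and the regret is at most $26J^{3/2}\sqrt T$.

### 3.2 Sharing the budget between levels

Two observations reduce $J^{3/2}$ to $J^{1/2}$. First, the levels act on disjoint parts of the spectrum, so the adversary must divide its gain among them. Second, a job is expensive only if the next level holds much weight. In that case (3) damps all slower levels, and these can be refreshed less often.

A *stage* with integer parameters $(k,\ell,q)$ consists of levels $j=0,\dots,q-1$ with ranks $k_j=2^jk$ and common width $w=\sqrt{T\ell/(qk)}$. Level $q-1$ sits on a given $(2^qk,R)$-learner, whose value we call $\mu_q$. Every other level $j$ sits on level $j+1$. Inside a stage, the value of level $j$ is defined from its installed matrix $Z_j(t)$ by
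$$\mu_j(t)=F_j\big(Z_j(t);G_t,\mu_{j+1}(t)\big).$$

Time is cut into epochs of length $L=4^q\ell$. At the start of an epoch, after installing the results that are due, let $\bar\alpha_j$ be the weight $\alpha$ of level $j$. During the epoch, level $j$ uses the period
$$\ell_j=2^{j+\nu_j}\ell,\qquad \nu_j=\Big\lfloor\sum_{i<j}\bar\alpha_i\Big\rfloor. \tag{4}$$
Each $\ell_j$ divides $L/4$, and $\ell_{j+1}\ge2\ell_j$.

**Lemma 3.4.** *If $T\ge2^{21q}\ell$, a stage turns a $(2^qk,R)$-learner into a $(k,R+C\sqrt{qT\ell/k})$-learner and adds load at most $18k/\ell$.*

Theorem 3.1 follows by stacking $O(\log\log T)$ stages. The resulting constant is very large. The simpler stack of Section 3.1 is the one to use at realistic horizons.

## 4 A hull method for the balanced spectrahedron

**Theorem 4.1.** *On $\mathcal S'$, there is a hull method making one call per round with*
$$\mathrm{Reg}_T\le C\,T^{2/3}\log^2(nT).$$

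Let $\epsilon=1/(nT)$ and $\tilde x=x+\epsilon I$. For $x,y\in\mathcal S'$, define
$$\mathrm{KL}(y,x)=\operatorname{tr}\big[\tilde y(\log\tilde y-\log\tilde x)\big],\qquad \Phi_x(G)=\max_{y\in\mathcal S'}\big[\langle G,y\rangle-\mathrm{KL}(y,x)\big],$$
and let $\operatorname{prox}_x(G)$ be the maximizer. Put
$$\Gamma=2+\log(1+1/\epsilon),\qquad A=\lceil1000\Gamma^2\rceil,\qquad\theta=11\Gamma/A.$$
The next lemma says that a cautious learner can be imitated by leaving most of the weight in place and giving the rest to a more aggressive learner.

**Lemma 4.2.** *If $x\in\mathcal S'$ and $\|G\|\le1$, then*
$$A\,\Phi_x(G/A)\le(1-\theta)\langle G,x\rangle+\theta\,\Phi_x(G)+1/T.$$

The method is built from a procedure $\mathrm{Block}(i,x)$, which lasts $A^i$ rounds. $\mathrm{Block}(0,x)$ plays $x_0$. For $i\ge1$, $\mathrm{Block}(i,x)$ does three things at once.

1. It runs $\mathrm{Block}(i-1,y_a)$ for $a=1,\dots,A$ in succession. Here $y_1=x$ and $y_{a+1}=\operatorname{prox}_{y_a}(H_a/A^i)$, where $H_a$ is the sum of the gains in the $a$-th sub-block.
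2. Whenever it is granted a call, it queries $\sum_v(v-x)$, where $v$ ranges over its own earlier answers. Let $\hat x$ be the average of its answers, or $x_0$ if it has none.
3. It plays $(1-\theta)\hat x$ plus $\theta$ times the play of the current sub-block.

The learner chains blocks of a fixed height $b$ as in item 1, starting from $x_0$ and dividing the block gains by $A^{b+1}$. Height $i$ is granted the calls of the rounds $t\equiv2^{b-i}\pmod{2^{b-i+1}}$.

Appendix C shows that the regret is $O(\Gamma A^{b+1}+TA^{-b/2})$. This method uses full eigendecompositions and queries outside the span. Its role is to show that Theorem 2.2 is tight for hull methods.

## 5 Conclusion

Of the four families that motivate Weibel et al., the three polyhedral ones contain bodies as hard as their simplex. On nuclear-norm balls, using one LMO call in place of a projection costs a factor $\Theta(\sqrt{\log T})$. A single linear constraint makes the cost polynomial on the spectrahedron. The first and third rates also hold for span methods. Whether a span method attains $T^{2/3}$ on $\mathcal S'$ remains open.

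## Appendix A. Proofs for Section 2

Rounds are grouped into blocks, and $M$ makes a random move at the start of each block. Atoms obtained before the block are *old*, and the others are *new*. After the last block, $M$ stays put. We write $P_E$ for the orthogonal projection onto $E$.

Independent random gains $\pm(e_1e_1^\top-e_2e_2^\top)/\sqrt2$ force expected regret $c\sqrt T$ on $\mathcal N$, $\mathcal S$ and $\mathcal S'$. In Theorems 2.1 and 2.2 we may therefore assume that $T$ is large and $m\le\log T$.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $\mathcal L\subset\mathbb R^{k\times k}$ be a subspace and let $s\ge1$, with $p:=\dim\mathcal L+2sk+1\le k^2/100$. With probability at least $1/2$, a uniform sign matrix $B$ is at distance at least $k/2$ from $\mathcal L+\{\text{matrices of rank}\le s\}$.*

*Proof.* Warren (1968) shows that $Q\ge p$ real polynomials of degree at most $d$ in $p$ variables realize at most $(4edQ/p)^p$ sign patterns in $\{\pm1\}^Q$.

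Enlarge the set by adding multiples of the all-ones matrix. Its members without zero entries are then dense in it. The entries are quadratic polynomials in $p$ variables, so there are at most $(800e)^{k^2/100}\le e^{0.08k^2}$ patterns.

By Hoeffding's inequality, $B$ differs from a given pattern in fewer than $k^2/4$ places with probability at most $e^{-k^2/8}$. Every disagreement adds at least $1$ to the squared distance. Since $k\ge200$, a union bound concludes. ∎

*Step 1: the walk.* There is one phase for each power of two $k\in[T^{2/3},T^{3/4}]$, in decreasing order. Let $J=\Theta(\log T)$ be their number. Phase $k$ has $N$ blocks of length $\ell$, where
$$\ell=\Big\lfloor\frac k{400m}\Big\rfloor,\qquad N=\Big\lfloor\frac T{J\ell}\Big\rfloor,\qquad \delta:=(48Nk)^{-1/2}\ge c\sqrt{\frac J{mT}}.$$
The blocks cover at least $T/2$ rounds.

The phase starts with $n\times k$ matrices $U_1,U_2$ whose $2k$ columns are orthonormal. The position is
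$$M(W)=\frac1{2k}\big(U_1U_1^\top+U_2U_2^\top+U_1WU_2^\top+U_2W^\top U_1^\top\big).$$
Initially $W=0$, and each block begins by adding $\delta B$ to $W$, where $B$ is a fresh sign matrix.

At the end of the phase, move to $M(O)$, where $O$ is an orthogonal matrix maximizing $\langle G,M(O)\rangle$. Then $M(O)=U'U'^\top/k$, where $U'=(U_1+U_2O^\top)/\sqrt2$ has $k$ orthonormal columns. So $M(O)$ lies in $\mathcal S\subset\mathcal N$, and splitting $U'$ in two makes it the starting position of the next phase.

*Step 2: the cost of the moves.* Only the end-of-phase moves can have nonzero mean. The matrix $O$ also maximizes $\langle G,M(\cdot)\rangle$ over the operator-norm unit ball. Hence $\langle G,M(O)-M(W)\rangle$ is nonnegative if $\|W\|_{\rm op}\le1$. In all cases it is at least $\langle G,M(0)-M(W)\rangle\ge-T^2$.

For unit vectors $u,v$, Hoeffding's inequality gives $\mathbb P(u^\top Wv>1/2)\le e^{-6k}$. A union bound over two $\frac14$-nets of size $9^k$ gives $\mathbb P(\|W\|_{\rm op}>1)\le81^ke^{-6k}\le e^{-k}$. The expected cost of all moves is therefore $o(1)$.

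*Step 3: the distance.* Let $W$ be the matrix before a block. Let $\mathcal L$ be spanned by $W$ and by $U_1^\top aU_2$ for the old atoms $a$. Then $\dim\mathcal L\le mT+1$, so Lemma A.1 applies with $s=m\ell$. With probability at least $1/2$, every $X\in\mathcal H_t$ during the block satisfies
$$\|X-M_t\|\ge\frac{\delta}{2k}\Big\|B-\frac{2kU_1^\top XU_2-W}{\delta}\Big\|\ge\frac\delta4 .$$
Lemma 2.4 gives expected regret at least $c\sqrt{JT/m}$. ∎

### A.2 Proof of Theorem 2.2

*Step 1: the walk.* Take $N=\lfloor T^{1/3}\rfloor$ blocks of length $\ell=\lfloor T/N\rfloor$, and let $b=\lceil11\log(2T)\rceil$. The position is
$$M=\frac{P_E}{2\dim E}+\frac{P_Y}{2\dim Y}\in\mathcal S'.$$
The subspace $Y$ is fixed, has dimension $2\ell$, and lies in the second half of the coordinates. The subspace $E$ lies in the first half and initially has dimension $2Nb$.

Each block begins by choosing a uniformly random $b$-dimensional $E^-\subset E$ and passing to its orthogonal complement in $E$. This move has mean zero. Below, $E$ denotes the subspace before the move.

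*Step 2: old atoms get little weight.* By Dasgupta and Gupta (2003, Lemma 2.2), the squared projection of a fixed vector on a random $b$-dimensional subspace is below half its mean with probability at most $e^{b(1/2-\log2)/2}\le e^{-b/11}$. So with probability at least $1/2$, all old atoms satisfy
$$\langle P_E,a\rangle\le4N\langle P_{E^-},a\rangle .$$
For $a=I/n$ this always holds.

On this event, let $X\in\mathcal H_t$ put weight $\beta$ on old atoms, and let $\varepsilon=\|X-M_t\|$. Every atom has $\langle P_E,a\rangle\le1/2$. Moreover $\langle P_E,M_t\rangle=1/2$ and $\langle P_{E^-},M_t\rangle=0$. Thus
$$\tfrac12-\varepsilon\sqrt{2Nb}\le\langle P_E,X\rangle\le\tfrac{1-\beta}2+4N\sqrt b\,\varepsilon,$$
which gives $\beta/2\le6N\sqrt b\,\varepsilon$.

*Step 3: new atoms do not suffice.* Some $\ell$-dimensional $Y'\subset Y$ is annihilated by all new atoms. Therefore $\beta/2\ge\langle P_{Y'},X\rangle\ge\frac14-\varepsilon\sqrt\ell$. Combining the two bounds,
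$$\varepsilon\ge\frac1{4(6N\sqrt b+\sqrt\ell)}\ge\frac{c\,T^{-1/3}}{\sqrt{\log T}}.$$
Lemma 2.4 concludes. ∎

### A.3 Proof of Theorem 2.3

*Step 1: the walk.* Take $N=\lceil\sqrt{mT}\rceil$ blocks of length $\lfloor T/N\rfloor$. They cover at least $T/2$ rounds, and each has at most $N$ new atoms. Let $b=\lceil8\log(2mT)\rceil$ and $r=2Nb$.

Let $\Pi$ be the product of $r/2$ simplices on two coordinates, called pairs, and $r/2$ simplices on $8N$ coordinates. The walk starts at the barycenter. Each block begins by sending $b$ unused pairs independently to $(1,0)$ or $(0,1)$, with equal probability.

*Step 2: old atoms get little weight.* Let $f(X)=\sum(1-X_{ii}+X_{jj})$, summed over these $b$ pairs, where $i$ is the coordinate sent to $1$ and $j$ the one sent to $0$. The affine function $f$ is nonnegative on $K$, vanishes at $M_t$, and is $\sqrt{2b}$-Lipschitz.

For an old atom $a$, the terms of $f(a)$ are independent, lie in $[0,2]$ and have mean $1$. So $\mathbb P(f(a)<b/2)\le e^{-b/8}$, and with probability at least $1/2$ all old atoms have $f(a)\ge b/2$. With $\beta,\varepsilon$ as in A.2, this gives $\beta\le4\varepsilon\sqrt{N/r}$.

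*Step 3: new atoms do not suffice.* On the last $4rN$ coordinates, $M_t=I/(8N)$. These coordinates contain a subspace $Y'$ of dimension $3rN$ annihilated by all new atoms. Hence
$$\beta r\ge\langle P_{Y'},X\rangle\ge3r/8-\varepsilon\sqrt{3rN},$$
and so $\varepsilon\ge\sqrt{r/N}/16$. By Lemma 2.4, the expected regret is at least $T\sqrt{r/N}/64$. Finally, $\operatorname{diam}K\le\sqrt{2r}$ and $N\le2\sqrt{mT}$. ∎

## Appendix B. Proofs for Section 3

### B.1 Disjoint spectral windows

For a bounded interval $\omega$, let $\psi_\omega(x)$ be the length of $\omega\cap(-\infty,x]$, and let $\Psi_\omega(x)=\int_{-\infty}^x\psi_\omega$. For symmetric matrices $A,B$, put
$$\mathcal D_\omega(A,B)=\operatorname{tr}\Psi_\omega(A)-\operatorname{tr}\Psi_\omega(B)-\langle\psi_\omega(B),A-B\rangle .$$
Let $(a_p,e_p)$ and $(b_i,f_i)$ be orthonormal eigenpairs of $A$ and $B$. Expanding in these bases gives
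$$\mathcal D_\omega(A,B)=\sum_{p,i}\langle e_p,f_i\rangle^2d_\omega(a_p,b_i),\qquad d_\omega(a,b)=\int_{\omega\cap[a,b]}|a-x|\,dx=\tfrac12y^2+\operatorname{dist}(a,\omega)\,y. \tag{5}$$
Here $[a,b]$ is the segment between $a$ and $b$, and $y=|\psi_\omega(a)-\psi_\omega(b)|$. In particular, $\mathcal D_\omega$ increases when $\omega$ is enlarged.

In the next two lemmas, the windows $\omega_j$ have equal lengths and disjoint interiors, and $\ell_{j+1}\ge2\ell_j>0$.

**Lemma B.1.** *Let $\Delta_j=\psi_{\omega_j}(A)-\psi_{\omega_j}(B_j)$ and $\mathcal D_j=\mathcal D_{\omega_j}(A,B_j)$. Then*
$$\Big\|\sum_j\Delta_j/\ell_j\Big\|^2\le24\sum_j\mathcal D_j/\ell_j^2 .$$

*Proof.* By scaling, let $\omega_j=[c_j,c_j+1]$. Work in the eigenbasis of $A$.

*Step 1: two lower bounds on $\mathcal D_j$.* Put $\delta_p=\operatorname{dist}(a_p,\omega_j)$. In the notation of (5), $\|\Delta_je_p\|^2$ is the average of $y^2$ with weights $\langle e_p,f_i\rangle^2$, and $|(\Delta_j)_{pp}|$ is at most the average of $y$. Since $y\le1$,
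$$\mathcal D_j\ge\sum_p\delta_p|(\Delta_j)_{pp}|,\qquad \mathcal D_j\ge\sum_p\big(\tfrac12+\delta_p\big)\|\Delta_je_p\|^2\ge\tfrac12\sum_{p,p'}\max\{1,|a_p-a_{p'}|\}(\Delta_j)_{pp'}^2 .$$
The last step uses the symmetry of $\Delta_j$ and $|a_p-a_{p'}|\le1+\delta_p+\delta_{p'}$.

*Step 2: entries far from the window.* Let $N_j$ consist of the two diagonal blocks of $\Delta_j$ indexed by $\{a_p\le c_j-1\}$ and by $\{a_p\ge c_j+2\}$. They are compressions of $-\psi_{\omega_j}(B_j)$ and $I-\psi_{\omega_j}(B_j)$, so each is semidefinite. Hence $\|N_j\|_{\rm op}\le1$ and, by Step 1, $\|N_j\|_*\le\mathcal D_j$. It follows that
$$\Big\|\sum_j\frac{N_j}{\ell_j}\Big\|^2\le\sum_j\frac{\mathcal D_j}{\ell_j}\Big(\frac1{\ell_j}+2\sum_{i>j}\frac1{\ell_i}\Big)\le3\sum_j\frac{\mathcal D_j}{\ell_j^2}.$$

*Step 3: the other entries.* Entry $(p,p')$ of $\Delta_j-N_j$ vanishes unless
$$\min(a_p,a_{p'})-2<c_j<\max(a_p,a_{p'})+1.$$
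The $c_j$ are $1$-separated, so at most $5\max\{1,|a_p-a_{p'}|\}$ indices $j$ qualify. Entrywise Cauchy–Schwarz and Step 1 give $\|\sum_j(\Delta_j-N_j)/\ell_j\|^2\le10\sum_j\mathcal D_j/\ell_j^2$. Finally, $(\sqrt3+\sqrt{10})^2<24$. ∎

**Lemma B.2.** *Let $A_t$ be a piecewise linear, $v$-Lipschitz path on an interval of length $H$. For each $j$, let $\mathcal I_j$ be a finite family of non-overlapping subintervals of length at most $\ell_j$. Then*
$$\Sigma:=\sum_j\frac1{\ell_j}\sum_{[s,t]\in\mathcal I_j}\mathcal D_{\omega_j}(A_t,A_s)\le24v^2H.$$

*Proof.* Shorten each $[s,t]$ so that $u\mapsto\mathcal D_{\omega_j}(A_u,A_s)$ is maximal on it at $u=t$. This can only increase $\Sigma$.

For $u\in[s,t]\in\mathcal I_j$, let $\Delta_j(u)$ and $\mathcal D_j(u)$ be the quantities of Lemma B.1 for the pair $(A_u,A_s)$. Set both to zero elsewhere. Inside each interval $\mathcal D_j'=\langle A',\Delta_j\rangle$, so
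$$\Sigma=\int\Big\langle A'_u,\sum_j\frac{\Delta_j(u)}{\ell_j}\Big\rangle du\le v\sqrt H\Big(24\int\sum_j\frac{\mathcal D_j(u)}{\ell_j^2}\,du\Big)^{1/2}\le v\sqrt{24H\Sigma}.\qquad∎$$

### B.2 Properties of a level

Write $\hat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix}$. Its nonzero eigenvalues are $\pm\sigma_i$, with eigenvectors $(u_i,\pm v_i)/\sqrt2$. The *gap* of $Z$ at $(G,\mu)$ is $F^*(G,\mu)-F(Z;G,\mu)$.

**Lemma B.3.**

*(a) The maximizer of (1) is (2). Moreover, $F^*\ge\lambda+3w\ge\mu+3w$ and $F^*\ge\sigma_k(G)+2w$.*

*(b) Let $Z=Z(G,\mu)$ and $Z'=Z(G',\mu')$ have rank at most $r$. Let $\gamma$ be the gap of $Z$ at $(G',\mu')$, and let $\zeta=\|G-G'\|+\sqrt r\,|\mu-\mu'|$. Then*
$$|\alpha(Z)-\alpha(Z')|\le\frac{\sqrt r\,\zeta}{kw},\qquad\gamma\le\frac{\zeta^2}{kw}.$$

*(c) If also $\rho(G,\mu)\le k$ and $[\mu,\mu+w]\subset\omega$, then*
$$\gamma\le\frac2{kw}\big(\mathcal D_\omega(\hat G',\hat G)+r|\mu-\mu'|^2\big).$$

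*Proof.* (a) Von Neumann's trace inequality reduces the problem to the singular values of $Z$. Formula (2) solves the optimality conditions, with $(\lambda-\mu)(k-\sum z_i)=0$. Since $z_i>0$ implies $\sigma_i\ge\lambda+wz_i$, we get
$$F^*\ge\mu+3w+(\lambda-\mu)\sum_iz_i/k=\lambda+3w.$$
For the last bound, test $\sum_{i\le k}u_iv_i^\top$ if $\sigma_k>0$, and $0$ otherwise.

(b) The function $F$ is $(w/k)$-strongly concave in $Z$. So both $\gamma$ and the gap $\gamma'$ of $Z'$ at $(G,\mu)$ are at least $\frac w{2k}\|Z-Z'\|^2$. The vector of singular values is $1$-Lipschitz in the matrix, so $k|\alpha(Z)-\alpha(Z')|\le\sqrt r\|Z-Z'\|$. By (1),
$$w\|Z-Z'\|^2\le k(\gamma+\gamma')=\langle G'-G,Z'-Z\rangle-k(\mu'-\mu)(\alpha(Z')-\alpha(Z))\le\zeta\|Z-Z'\|.$$
Hence $\|Z-Z'\|\le\zeta/w$, and both claims follow.

(c) Let $\gamma_0$ be the gap of $Z$ at $(G',\mu)$. The estimates in (b) give
$$\gamma\le\gamma_0+|\mu-\mu'|\,|\alpha(Z)-\alpha(Z')|\le\gamma_0+|\mu-\mu'|\sqrt{\frac{2r\gamma}{kw}}\le\gamma_0+\frac\gamma2+\frac{r|\mu-\mu'|^2}{kw}.$$
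Let $\omega_0=[\mu,\mu+w]$. Dropping the constraint $\alpha\le1$ shows that
$$kw\big(F^*(G',\mu)-\mu-3w\big)\le\operatorname{tr}\Psi_{\omega_0}(\hat G').$$
For $G$ in place of $G'$ this is an equality, because $\rho(G,\mu)\le k$ forces $\lambda=\mu$. For the same reason, $\langle\psi_{\omega_0}(\hat G),\hat G'-\hat G\rangle=w\langle Z,G'-G\rangle$. Therefore $kw\gamma_0\le\mathcal D_{\omega_0}(\hat G',\hat G)\le\mathcal D_\omega(\hat G',\hat G)$. ∎

**Proof of Lemma 3.3.** Since $\mu(s)\ge\sigma_{k'}(G_s)$, a job makes at most $k'$ calls, and its result has rank below $k'$. The play (3) has operator norm at most $1/k+2/k'\le2/k$.

We have $\|S_t\|^2\le\|S_t\|_{\rm op}\|S_t\|_*\le2/k'$, so $\mu$ is $\sqrt{2/k'}$-Lipschitz in time. By Lemma B.3(b), a matrix computed from time $s$ has gap at most $6(t-s)^2/(kw)$ at time $t$.

Follow $F(Z;G_t,\mu(t))$ for the installed $Z$. It starts at $R+3w$. In each round it changes by the gain of the play, and at an installation it increases by at most the gap of the outgoing matrix. After adding the current gap, it is at least $\sigma_k(G_t)$.

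The first installation changes nothing, since $Z(0,\mu)=0$. The intervals $[s,t]$ in the remaining gaps have length at most $2\ell$ and total length at most $2T$. So these gaps sum to at most $24T\ell/(kw)$. With $w=\sqrt{8T\ell/k}$, we have $3w+24T\ell/(kw)\le17\sqrt{T\ell/k}$. ∎

### B.3 Proof of Lemma 3.4

Put $\tau=\ell/\sqrt k$ and $\varepsilon=36L^2/(kw)$. The assumption on $T$ gives
$$w/\tau=\sqrt{T/(q\ell)}\ge36q\,16^q,\qquad\text{hence}\qquad q\varepsilon\le\tau\le w. \tag{6}$$
By downward induction, the play of level $j$ has operator norm at most $2/k_j$, whatever matrices are installed.

*Step 1: the values are nearly exact.* Let $V_q=\mu_q$ and $V_j(t)=F_j^*(G_t,V_{j+1}(t))$. Since $F$ is nondecreasing in $\mu$, $V_j(t)$ is the maximum of $\mu_j(t)$ over all choices of $Z_j,\dots,Z_{q-1}$. For a fixed choice, the increments in $t$ are gains of plays of norm at most $\sqrt{2/k_j}$. So $V_j$ is $\sqrt{2/k_j}$-Lipschitz in time.

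We claim that every installed matrix has gap at most $\varepsilon$, and that
$$0\le V_j-\mu_j\le(q-j)\varepsilon,\qquad\mu_j(t)\ge\sigma_{k_j}(G_t). \tag{7}$$
Property (7) holds for $j=q$. Assume it for $j+1$. The matrices $Z_j(G_s,\mu_{j+1}(s))$ then have rank below $2k_j$. For two times $s,t$, the quantities in Lemma B.3(b) satisfy
$$|\mu_{j+1}(t)-\mu_{j+1}(s)|\le\frac{|t-s|}{\sqrt{k_j}}+\tau,\qquad\zeta\le(1+\sqrt2)|t-s|+2^{(j+1)/2}\ell . \tag{8}$$
An installed matrix was computed from a time at most $2L$ earlier. So $\zeta\le6L$, and its gap is at most $\varepsilon$.

As $F^*$ is $1$-Lipschitz in $\mu$, the first part of (7) follows for $j$. The second part follows from $V_j\ge\sigma_{k_j}+2w$ and (6).

*Step 2: the weights vary slowly.* Fix an epoch starting at $t_0$. All times below are at most $T$. Between any two times in $[t_0-2L,t_0+2L]$, (8) gives $\zeta\le11L$. By Lemma B.3(b) and (6), the weight of $Z_j(G_s,\mu_{j+1}(s))$ at any such time is within $16\cdot4^q\tau/w\le1/q$ of $\bar\alpha_j$.

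Consequently, $\nu_j$ grows by at most one in the next epoch. Also, throughout $[t_0,t_0+2L]$, the installed weights satisfy
$$\prod_{i<j}(1-\alpha_i)\le e^{1-\nu_j}. \tag{9}$$

*Step 3: the load.* Put $a_j=\bar\alpha_{j+1}+1/q$, with $\bar\alpha_q=1$. For $t\in[t_0,t_0+2L]$,
$$\rho(G_t,\mu_{j+1}(t))\le2k_ja_j. \tag{10}$$
For $j=q-1$, this follows from (7). Otherwise, let $\lambda$ be the threshold of $Z_{j+1}(G_t,\mu_{j+2}(t))$. Step 1 and Lemma B.3(a) give $\mu_{j+1}(t)\ge\lambda+3w-\varepsilon\ge\lambda+w$. So each singular value counted in (10) has coefficient $1$ in that matrix, whose nuclear norm is at most $2k_ja_j$ by Step 2.

The indices $j$ with a given value of $\nu_j$ form an interval $[j_1,j_2]$ with $\sum_{j_1\le i<j_2}\bar\alpha_i<1$. Thus
$$\sum_{j:\,\nu_j=\nu}a_j\le4\qquad\text{for every }\nu. \tag{11}$$
The load during the epoch is therefore at most
$$\sum_j\frac{2k_ja_j+1}{\ell_j}\le\frac{2k\sum_j2^{-\nu_j}a_j+2}{\ell}\le\frac{18k}\ell .$$

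*Step 4: the gap of a discarded matrix.* Let $\omega_j=[V_{j+1}(t_0)-w,\,V_{j+1}(t_0)+2w]$. These windows have disjoint interiors, because $V_j\ge V_{j+1}+3w$.

Consider a job of level $j$ started at a time $s$ in the epoch. By Step 2, its result is discarded at a time $t\le s+3\ell_j$. Let $\gamma$ be its gap at that time. We claim that
$$\gamma\le\frac{2\mathcal D_{\omega_j}(\hat G_t,\hat G_s)+162\,a_j\ell_j^2}{k_jw}. \tag{12}$$
If $a_j>1/2$, this follows from Lemma B.3(b), since (8) gives $\zeta\le9\ell_j$.

If $a_j\le1/2$, apply Lemma B.3(c) with $r=2k_ja_j\le k_j$, as (10) allows. Its window condition holds because $|\mu_{j+1}(s)-V_{j+1}(t_0)|\le(4^q+1)\tau\le w$. By (8), $\mu_{j+1}$ changes by at most $4\ell_j/\sqrt{k_j}$ between $s$ and $t$. This proves (12).

*Step 5: summation.* The value $\mu_0$ starts at $R+3qw$. It changes by the gain of the play, except for jumps at installations. Perform simultaneous installations in decreasing order of $j$. By (1) and (9), discarding the matrix of Step 4 raises $\mu_0$ by at most $e^{1-\nu_j}\gamma$. By (4),
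$$\frac{e^{1-\nu_j}}{k_j}=e\Big(\frac2e\Big)^{\nu_j}\frac{\ell}{k\ell_j}.$$
Level $j$ starts $L/\ell_j$ jobs in the epoch. The total contribution of the epoch's jobs is thus at most
$$\frac{e\ell}{kw}\Big[2\sum_j\frac1{\ell_j}\sum_{\text{jobs}}\mathcal D_{\omega_j}(\hat G_t,\hat G_s)+162L\sum_j(2/e)^{\nu_j}a_j\Big].$$

The second term in brackets is $O(L)$ by (11). For the first, interpolate $\hat G$ linearly, which gives a $\sqrt2$-Lipschitz path. At each level, the even-numbered jobs have non-overlapping intervals $[s,t]$, and so do the odd-numbered ones. Two applications of Lemma B.2, with lengths $3\ell_j$ and $H\le2L$, bound this term by $O(L)$.

There are at most $2T/L$ epochs, so the jumps add at most $CT\ell/(kw)$ by any time. Since $\mu_0(t)\ge\sigma_k(G_t)$ and $3qw+CT\ell/(kw)=O(\sqrt{qT\ell/k})$, the lemma follows. ∎

### B.4 Proof of Theorem 3.1

We use the classical earliest-deadline rule (Liu and Layland, 1973), which does not need to know job sizes in advance.

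**Lemma B.4.** *If the total load is at most $m$ in every round, then giving each of the $m$ calls to an unfinished job with the earliest deadline meets all deadlines.*

*Proof.* Suppose $d$ is the first missed deadline. Let $(a,d]$ be the longest interval of rounds in which all $m$ calls go to jobs with deadline at most $d$. By maximality, no such job started before time $a$ remains unfinished after round $a$. So the jobs whose periods lie inside $(a,d]$ need more than $m(d-a)$ calls. This contradicts the load bound. ∎

*Step 1: parameters.* Let $\Lambda=\log_2T$. We may assume that $T$ is large. By leaving calls unused, we may also assume that $m\le\Lambda$.

Start from $y_1=\Lambda$ and $k^{(1)}=2m$. As long as $y_i\ge\log_2\Lambda$, create stage $i$ with
$$q_i=\lfloor y_i/42\rfloor,\qquad\ell^{(i)}=72i^2k^{(i)}/m,\qquad k^{(i+1)}=2^{q_i}k^{(i)},\qquad y_{i+1}=y_i-q_i .$$
Then $k^{(i)}=2mT2^{-y_i}$ and $y_i\le\Lambda(83/84)^{i-1}$. There are thus $O(\log\Lambda)$ stages. For large $T$, each satisfies $144i^2\le\sqrt\Lambda\le2^{y_i/2}$. Hence $T/\ell^{(i)}=2^{y_i}/(144i^2)\ge2^{21q_i}$, and Lemma 3.4 applies.

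*Step 2: regret and load.* The final rank is at least $2mT/\Lambda$. At this rank, the zero learner has $R\le\sqrt{T\Lambda/m}$. Apply the stages in decreasing order of $i$. They increase $R$ by at most
$$C\sum_ii\sqrt{q_iT/m}=O\big(\sqrt{T\Lambda/m}\big),$$
and their total load is at most $\sum_im/(4i^2)<m/2$.

Finally, apply Lemma 3.3 with $k'=2m$, $k=1$ and $\ell=4$. This adds $34\sqrt T$ to $R$ and $m/2$ to the load. Lemma B.4 completes the proof for $\mathcal N$.

*Step 3: the spectrahedron.* Replace $h_t$ by $h_t-(\operatorname{tr}h_t)x_0$. This preserves the regret, does not increase the norm, and gives $x_0$ zero gain. Restrict (1) to $Z\succeq0$, and let $\sigma_i$ denote the positive parts of the eigenvalues. Since $\mu\ge0$, deflation again finds all eigenvalues above $\mu$. The proofs above apply with $\hat G=G$, and the weight placed on $0$ is placed on $x_0$ instead. ∎

## Appendix C. Proofs for Section 4

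### C.1 Proof of Lemma 4.2

*Step 1: comparison with square roots.* Let $d(y,x)=\|\tilde y^{1/2}-\tilde x^{1/2}\|$. We use the standard comparison of relative entropy with Hellinger distance,
$$d(y,x)^2\le\mathrm{KL}(y,x)\le\Gamma\,d(y,x)^2. \tag{13}$$
To check it, expand in the two eigenbases as in (5), using $\operatorname{tr}\tilde x=\operatorname{tr}\tilde y$. It then suffices to compare $f(u)=2u^2\log u-u^2+1$ with $(u-1)^2$ for $0<u^2\le1+1/\epsilon$. The lower bound follows from $\log u\ge1-1/u$. The upper bound follows from $f(1)=f'(1)=0$ and $f''(u)=4+4\log u\le2\Gamma$.

We also use the inequality of Powers and Størmer (1970): $\|P^{1/2}-Q^{1/2}\|^2\le\|P-Q\|_*$ for $P,Q\succeq0$. In particular, $\mathrm{KL}\le2\Gamma$ on $\mathcal S'$.

*Step 2: extrapolation.* Fix $y\in\mathcal S'$. The point $z=x+(y-x)/\theta$ satisfies the linear constraints of $\mathcal S'$, but it need not be positive semidefinite. With $E=\tilde y^{1/2}-\tilde x^{1/2}$, define
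$$P=(\tilde x^{1/2}+E/\theta)^2=z+\Xi,\qquad\Xi=\epsilon I+(\theta^{-2}-\theta^{-1})E^2\succeq0 .$$
By (13), $\operatorname{tr}\Xi\le\xi:=1/T+\mathrm{KL}(y,x)/\theta^2$.

Add to $P$ a positive semidefinite matrix of trace at most $\xi$ that equalizes the two block traces, and then normalize the trace. This gives $v\in\mathcal S'$ with $\|v-P\|_*\le3\xi$. Hence $\|v-z\|\le4\xi$ and $\|\tilde v-P\|_*\le4\xi$.

The absolute value is $1$-Lipschitz on symmetric matrices in Frobenius norm, so $\|P^{1/2}-\tilde x^{1/2}\|\le\|E\|/\theta\le\sqrt\xi$. The Powers–Størmer inequality then gives $d(v,x)\le3\sqrt\xi$. By (13), $\mathrm{KL}(v,x)\le9\Gamma\xi$.

*Step 3: conclusion.* Testing $v$ gives $\Phi_x(G)\ge\langle G,z\rangle-11\Gamma\xi$, since $\Gamma\ge2$. As $11\Gamma/\theta=A$ and $11\Gamma\theta\le1$,
$$(1-\theta)\langle G,x\rangle+\theta\Phi_x(G)\ge\langle G,y\rangle-A\,\mathrm{KL}(y,x)-1/T .$$
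Maximizing over $y$ proves the lemma. ∎

### C.2 Proof of Theorem 4.1

If $T^{2/3}<A$, the trivial bound $\mathrm{Reg}_T\le2T$ suffices. Otherwise, choose $b\ge0$ with $A^{b+1}\le T^{2/3}<A^{b+2}$.

*Step 1: approximating $x$ by atoms.* This is the usual greedy proof of the approximate Carathéodory theorem. The answer $v$ to a query $Q$ satisfies $\langle Q,v-x\rangle\le0$ and $\|v-x\|^2\le2$. So after $j$ calls, $\|\sum_v(v-x)\|^2\le2j$. This gives $\|\hat x-x\|\le2/\sqrt{j+1}$ for all $j\ge0$.

In the $u$-th round of a block of height $i$, we have $j+1\ge u/2^{b-i+1}$. The average of $\|\hat x-x\|$ over the block is therefore at most
$$\delta_i=4\sqrt{2^{b-i+1}/A^i}.$$

*Step 2: the guarantee of a block.* The three-point inequality for Bregman divergences gives
$$\Phi_x(G+G')\le\Phi_x(G)+\Phi_{\operatorname{prox}_x(G)}(G'). \tag{14}$$
We claim that, when its gains sum to $H$, $\mathrm{Block}(i,x)$ earns at least
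$$A^{i+1}\Phi_x(H/A^{i+1})-A^i\varepsilon_i,\qquad\text{where }\varepsilon_0=2,\quad\varepsilon_i=\theta\varepsilon_{i-1}+\delta_i+1/T .$$
For $i=0$, this holds because $\operatorname{diam}\mathcal S'\le2$.

For $i\ge1$, induction and (14) show that the sub-blocks earn at least $A^i\Phi_x(H/A^i)-A^i\varepsilon_{i-1}$. The points $\hat x$ earn at least $\langle H,x\rangle-A^i\delta_i$. Combine these bounds with weights $\theta$ and $1-\theta$, and apply Lemma 4.2 to $G=H/A^i$. This proves the claim.

*Step 3: summation.* Since $\theta\sqrt{2A}\le1/2$,
$$\varepsilon_b\le2\theta^b+\frac2T+4\sqrt2\,A^{-b/2}\sum_{j\ge0}(\theta\sqrt{2A})^j\le14A^{-b/2}+\frac2T .$$
Pad the horizon with zero gains to a multiple of $A^b$ that is at most $2T$. By Step 2 and (14), the learner earns at least $A^{b+1}\Phi_{x_0}(G_T/A^{b+1})-2T\varepsilon_b$. As $\mathrm{KL}\le2\Gamma$,
$$\mathrm{Reg}_T\le2\Gamma A^{b+1}+28TA^{-b/2}+4\le(2\Gamma+28A)\,T^{2/3}+4 .$$
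Since $A=O(\log^2(nT))$, this proves the theorem. ∎
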